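# Worst-case Revenue Adequacy of Real-time Storage Pricing at a Single Bus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revenue adequacy of temporal locational marginal pricing (TLMP) is studied under scenario-based rolling-window dispatch with correct probabilistic forecasts. The market has one bus, no ramp limits, initially empty storage, and piecewise linear convex costs, with charging bids no higher than the nonnegative supply offers. Degenerate multipliers are resolved by a stated rule. With a two-interval window, TLMP is revenue adequate in expectation for any number of storage units. For one unit and longer windows, we find the exact worst-case ratio of expected payments to expected receipts. The ratio is at most 3 for a three-interval window and grows exponentially with the horizon for every longer window. For a four-interval window it is a Lucas number. With two units and a window of at least three intervals, shorter than the horizon, the ratio is unbounded. The lower bounds apply to every settlement that covers bid-in costs and bills demand at the locational marginal price.

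**Index Terms:** Revenue adequacy, energy storage, stochastic rolling-window dispatch, lost opportunity cost, worst-case analysis.

## I. Introduction

We ask whether an operator can afford to remove the lost opportunity costs (LOC) of storage. Chen and Tong [1] proved that TLMP leaves every electric storage resource (ESR) with zero LOC under stochastic rolling-window dispatch, whatever the forecasts. In their simulations, TLMP also gave the operator a positive average merchandising surplus, which was larger under stochastic dispatch than under deterministic dispatch.

A guarantee on this surplus would complete the case for TLMP, because a deficit must be recovered outside the market, just as an uplift is. With wrong forecasts, the operator can buy energy for a peak that never comes. We therefore give the operator the true conditional distribution of demand and determine what can then be guaranteed.

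### A. Summary of results and contributions

Let $W$ be the window length and $T$ the horizon. The *payout ratio* is the operator's expected net payment to generators and ESRs divided by its expected receipts from demand. Revenue adequacy means a ratio of at most one. The results below hold for the single-bus model without ramp limits specified by A1–A4 in Sec. II.

First, TLMP is revenue adequate for any number of ESRs if $W=2$ or if demand is deterministic (Theorem 1).

Second, we compute the worst-case payout ratio exactly for one ESR and all $W,T\ge3$ (Theorem 2). With two ESRs and $3\le W<T$, there is no finite bound (Theorem 3). For $T>W$ the worst cases are as follows.

| Window | One ESR | Two ESRs |
|---|---|---|
| $W=2$ | $1$ | $1$ |
| $W=3$ | $3$ | $\infty$ |
| $W=4$ | Lucas number $L_{T-1}$ | $\infty$ |
| $W\ge5$ | a $(W-2)$-step Fibonacci-type number | $\infty$ |

No other cost-recovering settlement has a smaller worst case, as long as demand pays the locational marginal price (LMP).

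Third, we bound the absolute loss. With one ESR, the expected deficit is at most the expected cost of serving demand without storage, and the expected dispatch cost is at most twice that cost. For $W\ge4$, both bounds are tight over long horizons (Theorem 4).

### B. Related work

TLMP was introduced in [2]. The closest result to ours is Proposition 3 of [3], which gives a nonnegative surplus for one-shot dispatch with ramping and perfect forecasts. Its authors note that this can fail under rolling windows and assess the shortfall by simulation. Revenue adequacy in expectation is known for a single two-stage market clearing [4].

Other work designs prices that reduce or remove uplifts [5]–[8]. In [8], a clipped variant of TLMP shows deficits in simulation. Frølke et al. [9] show that nonunique prices can break cost recovery for storage across successive clearings. We know of no earlier worst-case bound on the TLMP deficit under rolling windows.

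Several of our ingredients are known. The optimism of policies that average clairvoyant solutions is analyzed in [10]. Rare, large rewards are the standard extremal device for prophet inequalities [11], and exponential losses from repeated postponement appear in [12]. Lemma 1(b) is a substitutes property of the kind studied in [13]. We prove it for lossy storage using proportional flow tracing [14].

## II. Stochastic Rolling-window Dispatch

We use the dispatch and prices of [1], with the generators merged into one offer curve.

### A. Resources and demand

There are $N$ ESRs and $T$ intervals. Inelastic demand $d_t\ge0$ is adapted to a filtration $(\mathcal F_t)$ on a finite probability space, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$.

In interval $t$, generation is $g^G_t$, and ESR $i$ charges $g^C_{it}$ and discharges $g^D_{it}$. Each quantity lies between zero and a power limit. The state of charge (SOC) $e_t$ lies in $\mathcal E=\prod_i[0,\bar E_i]$. With efficiencies $\xi^C_i,\xi^D_i\in(0,1]$, the constraints and their multipliers are

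$$
\begin{aligned}
\lambda_t:\quad& g^G_t+\textstyle\sum_i(g^D_{it}-g^C_{it})=d_t,\\
\phi_{it}:\quad& e_{it}-e_{i(t-1)}=x_{it}:=\xi^C_ig^C_{it}-g^D_{it}/\xi^D_i .
\end{aligned}\tag{1}
$$

The bid-in cost is

$$C_t=f^G_t(g^G_t)+\sum_i\big(f^D_{it}(g^D_{it})-f^C_{it}(g^C_{it})\big).$$

The curves $f^G_t$, $f^D_{it}$ and $-f^C_{it}$ are deterministic, convex, piecewise linear, and zero at zero. We assume the following.

- **A1.** There are no ramp limits, $e_0=0$, and generation alone can meet demand.
- **A2.** In each interval, some nonnegative number is at least every marginal charging bid and at most every marginal generation or discharging offer.

By A2, $C_t\ge0$, and reducing charging and supply by equal amounts never raises the cost. Let $B_t=f^G_t(d_t)$ be the cost without storage.

### B. Stochastic rolling-window dispatch

The window at time $t$ ends at $h_t=\min\{t+W-1,T\}$. As in [1], the binding decision is common to all scenarios, and each scenario has its own advisory decisions.

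- **A3.** The scenarios and their weights at time $t$ are the conditional law of $(d_{t+1},\dots,d_{h_t})$ given $\mathcal F_t$.

Let $c_t(x)$ be the least cost of serving $d_t$ with SOC change $x$, or $+\infty$ if this is infeasible. On a given demand path, let $j_t^h(e)$ be the least cost of intervals $t+1,\dots,h$ starting from SOC $e$, with $j_t^t=0$. Put $J_t=\mathbb E_tj_t^{h_t}$. These value functions are convex and piecewise linear on $\mathcal E$, and are set to $+\infty$ outside it. The binding change $x_t$ solves

$$G_t(e)=\min_x\{c_t(x)+J_t(e+x)\}\quad\text{at }e=e_{t-1}.\tag{2}$$

The optimal SOC multipliers form the set $-\partial G_t(e_{t-1})$ and are characterized by

$$\phi_t\in\partial c_t(x_t),\qquad-\phi_t\in\partial J_t(e_t).\tag{3}$$

### C. Temporal locational marginal pricing

Demand and generation are settled at the LMP $\lambda_t$. ESR $i$ pays $\lambda_t-\xi_i^C\phi_{it}$ to charge and receives $\lambda_t-\phi_{it}/\xi_i^D$ to discharge. By (1), the operator's receipts $R_t$ and net payments $P_t$ are

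$$R_t=\lambda_td_t,\qquad P_t=R_t+\phi_t\cdot x_t.\tag{4}$$

By the KKT conditions, each dispatched quantity maximizes its single-interval profit at these prices. Hence $P_t\ge C_t\ge0$. We write $R,P,C,B$ for the totals over the horizon.

The upper bounds use a tie-breaking rule, which is vacuous when the multipliers are unique.

- **A4.** Among the optimal multipliers, the operator selects one that maximizes $\phi_t\cdot e_{t-1}$.

Thus $\phi_t\cdot e_{t-1}$ equals the directional derivative $G_t'(e_{t-1};-e_{t-1})$.

The following lemma says that stored energy has nonnegative value, and that looking further ahead on a given path can only raise this value.

**Lemma 1 (Value of stored energy).** *Under A1–A2, the following hold on $\mathcal E$ for every demand path.*

*(a) $j_t^h$ is nonincreasing in each coordinate.*

*(b) Let $\tilde j$ be defined as $j_t^h$, but with a continuous nonincreasing terminal cost $H(e_h)$ added. Then $\tilde j-j_t^h$ is nonincreasing.*

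*In particular, $G_t-j_{t-1}^t$ is nonincreasing, and so is $j_t^{h'}-j_t^h$ for $h'\ge h$.*

*Proof:* Appendix A.

## III. Revenue Adequacy

**Definition 1.** A settlement is *cost-recovering* if its expected net payment to generators and ESRs, including uplifts, is at least $\mathbb EC$.

Staying idle is feasible and earns zero. Every pricing rule with zero LOC is therefore cost-recovering, and so is every rule supplemented by LOC or make-whole uplifts. A lower bound on $\mathbb EC$ applies to all of them, even if their prices are discriminatory or computed ex post.

### A. Short windows and perfect forecasts

**Theorem 1 (Revenue adequacy of TLMP).** *Assume A1–A4. If $W=2$, or if demand is deterministic, then $\mathbb EP\le\mathbb ER$ for all $N$ and $T$.*

*Proof:* Appendix B.

In this model, then, truncating the horizon does not by itself cause a deficit.

### B. The exact payout ratio for one ESR

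For $W\ge3$, define the nondecreasing sequence $\rho_W(1)=1$ and

$$
\rho_W(n)=\begin{cases}2^{n-2},&2\le n\le W,\\ 2^{W-1}-1,&n=W+1,\\ \rho_W(n-1)+\dots+\rho_W(n-W+2),&n\ge W+2.\end{cases}\tag{5}
$$

**Theorem 2 (Worst-case payout ratio).** *Let $N=1$, $W\ge3$ and $T\ge3$.*

*(a) Under A1–A4, TLMP satisfies $\mathbb EP\le\rho_W(T)\,\mathbb ER$.*

*(b) For every $\eta>0$, there is a market satisfying A1–A3, with at most $W$ scenarios per window, in which*

$$\mathbb EC\ge\rho_W(T)-\eta,\qquad\mathbb ER\le1+\eta$$

*for every optimal dispatch and every choice of multipliers.*

*Proof:* Appendices C and D.

Among cost-recovering settlements that bill demand at LMP, TLMP therefore has the best possible worst case, and that worst case is $\rho_W(T)$.

For $T\ge4$, we have $\rho_3(T)=3$, while $\rho_4(T)$ runs through the Lucas numbers $4,7,11,18,29,\dots$. At the values $W=4$ and $T=24$ simulated in [1], the ratio is $64{,}079$.

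The recurrence has a simple source. Each scenario assigns a stored MWh to its best use on that path. If the possible uses have very different probabilities, their expected values nearly add, although a real policy cannot collect them all. The inflated value makes the operator decline a sale at an equally inflated price. That sale is in turn one of the uses counted by earlier windows. One advisory interval is needed to absorb the bulk of the stored energy, which leaves $W-2$ terms in (5).

### C. Two ESRs

**Theorem 3 (Unbounded payout ratio).** *Let $N=2$ and $3\le W<T$. For every $\eta>0$, there is a market satisfying A1–A3 in which $\mathbb EC\ge1$ and $\mathbb ER\le\eta$, for every optimal dispatch and every choice of multipliers.*

*Proof:* Appendix E.

In this market, the uncertainty in any window is resolved in the first advisory interval. The conclusion therefore persists if the scenarios are replaced by a multi-stage scenario tree.

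### D. The size of the deficit

The large ratios above rely on a low LMP when demand is high, so one might try to bill demand at some other price. The next theorem shows how large that bill may have to be.

**Theorem 4 (Deficit relative to a market without storage).** *Let $N=1$. Under A1–A3,*

$$\mathbb E(P-R)\le\mathbb EB,\qquad\mathbb EC\le2\,\mathbb EB.$$

*For every $W\ge4$, neither constant can be lowered uniformly in $T$.*

*Proof:* Appendix F.

In the extremal markets, any cost-recovering settlement with a balanced budget must charge consumers nearly twice the cost of serving them without the ESR.

## IV. Case Study

A deficit can occur with ordinary data. Take $T=W=3$ and three 100 MW generators offering 25, 30 and 40 \$/MWh. A lossless 1 MWh ESR with nonbinding power limits bids 0 to charge and offers 6 \$/MWh to discharge. Demand is 50 MW, then 150 MW, and finally 60 MW with probability $3/4$ or 260 MW with probability $1/4$.

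In the low scenario, a MWh stored in interval 1 is sold in interval 2 for a net value of $30-6=24$. In the high scenario, it saves a purchase at 30 in interval 2. Its advisory value is $\frac34\cdot24+\frac14\cdot30=25.5$, so the operator charges the ESR at $\phi_1=25$.

In interval 2 the scenario is still unknown. Holding the energy is worth $\frac34\cdot19+\frac14\cdot34=22.75$, so the operator discharges it at $\phi_2=24$. By (4), TLMP loses \$1 with certainty.

Deterministic dispatch on the mean forecast of 110 MW leaves the ESR idle and breaks even. The ordering of the two dispatch models observed in [1] can thus be reversed.

## V. Conclusions

The zero-LOC guarantee of TLMP cannot be extended to revenue adequacy, even with correct probabilistic forecasts. In the model studied here, adequacy is guaranteed for two-interval windows and can fail for every longer window. The worst-case ratio for one ESR is given by (5), and no cost-recovering settlement that bills demand at LMP improves on it.

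The extremal markets use rare events and steep, time-varying offers. They limit what can be proved, and they do not contradict the favorable simulations in [1]. Our upper bounds do not cover ramp limits, network constraints or sampled scenarios.

## VI. Appendix

In the constructions, a limit is *ample* if it never binds. An ESR is *ideal* if it is lossless, has zero bids and has ample power limits. Raising the discharging offers by a sufficiently small amount meets the strict bid condition in [1] and preserves the lower bounds, because the comparisons that determine them are strict.

### A. Proof of Lemma 1

**(a)** Take a feasible single-interval dispatch from $e$ with SOC change $x$, and let $e'\in\mathcal E$ satisfy $e'\ge e$. Consider the nonnegative dispatches that are componentwise no larger than this one, balance power, and have an SOC change $x'$ with $e'+x'\ge e+x$. Choose one with the least total charging.

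If $e_i'+x_i'>\bar E_i$ for some $i$, then ESR $i$ charges, so some supply is positive. Reducing both slightly contradicts minimality. The chosen dispatch is therefore feasible from $e'$, and by A2 it costs no more than the original. Repeating this in each interval proves (a).

**(b)** Let $e'\le e$. Let $a$ be an optimal schedule for $j_t^h(e)$ and $b$ an optimal schedule for $\tilde j(e')$, with all SOCs included as coordinates.

Write each equation in (1) as inflow minus outflow equal to a constant. Each coordinate $k$ appears in at most two equations, and with opposite signs if it appears in two. The difference $\Delta=a-b$ satisfies $\sum_kA_{nk}\Delta_k=0$ for every equation $n$. Say that $k$ *enters* $n$ if $A_{nk}\Delta_k>0$ and *leaves* $n$ if $A_{nk}\Delta_k<0$. A coordinate leaves at most one equation, and the initial SOCs leave none.

Given numbers $\theta_n\in[0,1]$, set $\omega_k=\theta_n$ if $k$ leaves $n$. Set $\omega_k=1$ for the initial SOCs and $\omega_k=0$ for all remaining coordinates. Now replace each $\theta_n$ by the average of $\omega_k$ over the coordinates entering $n$, weighted by $A_{nk}\Delta_k$, or by zero if there are none. This continuous map of a cube into itself has a fixed point.

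At the fixed point, $z_k=\omega_k\Delta_k$ satisfies $\sum_kA_{nk}z_k=0$ for all $n$. The vector $z$ equals $e-e'$ on the initial SOCs. It is nonnegative on the terminal SOCs, since a terminal SOC with $\Delta_k<0$ leaves no equation.

Hence $a-z$ is feasible from $e'$, $b+z$ is feasible from $e$, and both lie coordinatewise between $a$ and $b$. By separable convexity, their combined bid-in cost is at most that of $a$ and $b$. The terminal cost of $b+z$ is at most that of $b$. Thus $j_t^h(e')+\tilde j(e)\le j_t^h(e)+\tilde j(e')$, which is (b).

The last two claims follow by taking $H=J_t$ and $H=j_h^{h'}$. ∎

### B. Proof of Theorem 1

Let $t<T$. If $W=2$, then $h_t=t+1$. If demand is deterministic, then $G_{t+1}=j_t^{h_{t+1}}$. In both cases Lemma 1 shows that $G_{t+1}-j_t^{h_t}$ is nonincreasing. By A4 and (3),

$$\mathbb E_t[\phi_{t+1}\cdot e_t]=\mathbb E_tG_{t+1}'(e_t;-e_t)\ge J_t'(e_t;-e_t)\ge\phi_t\cdot e_t .$$

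Also $\phi_T\cdot e_T\le J_T'(e_T;-e_T)=0$. Since $e_0=0$, summation by parts in (4) gives

$$\mathbb E(P-R)=\sum_{t<T}\mathbb E[(\phi_t-\phi_{t+1})\cdot e_t]+\mathbb E[\phi_T\cdot e_T]\le0.\qquad∎$$

### C. Proof of Theorem 2(a)

We drop the ESR index and write $x^\pm=\max\{\pm x,0\}$. Subscripts $\pm$ on derivatives denote right and left derivatives. When $e_t>0$, let

$$v_t^h=-(j_t^h)'_-(e_t)\ge0$$

be the marginal value of the stored energy on the realized path. Let $m_s=v_{s-1}^s$ if $e_{s-1}>0$, and $m_s=0$ otherwise. If $e_{s-1}>0$, then A4, (3) and Lemma 1 give

$$\phi_s=-(G_s)'_-(e_{s-1})=\min\{(c_s)'_+(x_s),\,-(J_s)'_-(e_s)\}\ \ge\ m_s\ge0.\tag{6}$$

**Lemma 2.** *(i) $R_s\ge0$, $\ \phi_sx_s^-\le R_s$, and $m_se_{s-1}\le R_s$.*

*If $e_{s-1}>0$ and $s\le h\le h_s$, then also:*

*(ii) $v_{s-1}^h\le\phi_s+v_s^h$ whenever $e_s>0$;*

*(iii) $\mathbb E_sv_{s-1}^h\le2\phi_s$.*

*Proof.* Write $e=e_{s-1}$.

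(i) Suppose first that $g_s^G\ge d_s$. The KKT conditions and convexity give

$$R_s\ge B_s\ge j_{s-1}^s(0)-j_{s-1}^s(e)\ge m_se\ge0.$$

Suppose instead that $g_s^G<d_s$. Then the ESR discharges, $e>0$, and the KKT conditions give $\lambda_s\ge\phi_s/\xi^D\ge0$. The problem defining $j_{s-1}^s(e)$ has an optimal solution without charging: by A2, charging can be cancelled first against discharging and then against generation. If $m_s>0$, this solution must empty the ESR, so $\xi^De\le d_s$. Then $R_s\ge\phi_se\ge m_se$ by (6).

The bound on $\phi_sx_s^-$ follows from (4), $P_s\ge0$ and $R_s\ge0$.

(ii) Write $c=c_s$, $j=j_s^h$ and $v=v_{s-1}^h$. On each path, let $\hat x$ minimize $c(x)+j(e+x)$. A small loss of initial energy can be absorbed either in interval $s$ or afterwards, so

$$v\le c'_+(\hat x),\qquad v\le-j'_-(e+\hat x).\tag{7}$$

If $\hat x<x_s$, then $v\le c'_-(x_s)\le\phi_s$. If $\hat x\ge x_s$, then $v\le-j'_-(e_s)=v_s^h$. This proves (ii).

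(iii) We distinguish the two terms of the minimum in (6), which are $\mathcal F_s$-measurable. If $\phi_s=-(J_s)'_-(e_s)$, then $e_s>0$, and Lemma 1 gives $\mathbb E_sv_s^h\le\phi_s$. The claim follows from (ii).

Otherwise $\phi_s=c'_+(x_s)$, and (7) gives $v\le\phi_s$ on the paths with $\hat x\le x_s$. If $e_s=\bar E$, these are all the paths. If $e_s<\bar E$, the remaining paths have $v\le-j'_+(e_s)$. This bound is nonnegative on every path. By Lemma 1 and (3), its conditional mean is at most $-(J_s)'_+(e_s)\le\phi_s$. ∎

**Step 1: one layer of stored energy.** Fix a level $y\in[0,\bar E)$ and a time $t<T$ with $e_t>y$. Let $\tau$ be the first $s>t$ with $e_s\le y$, or $T$ if there is none. Put $h=h_t$.

By (3), $\phi_t\le\mathbb E_tv_t^h$. Apply Lemma 2(ii) for $t<s<\min\{\tau,h\}$. The remaining term is $m_h$ if $\tau\ge h$, and is controlled by Lemma 2(iii) if $\tau<h$. This gives

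$$\phi_t\le\mathbb E_t\Big[\sum_{t<s<h}\phi_s\mathbf 1_{\{\tau>s\}}+2\sum_{t<u<h}\phi_u\mathbf 1_{\{\tau=u\}}+m_h\mathbf 1_{\{\tau\ge h\}}\Big].$$

On $\{\tau>s\}$, the corresponding inequality holds at time $s$ with the same $\tau$. Backward induction yields

$$\phi_t\le\mathbb E_t\sum_{u>t}\big[\alpha_{tu}\phi_u\mathbf 1_{\{\tau=u\}}+\beta_{tu}m_u\mathbf 1_{\{\tau\ge u\}}\big],\tag{8}$$

where the deterministic coefficients satisfy

$$\alpha_{tu}=2\cdot\mathbf 1_{\{u<h_t\}}+\sum_{t<s<\min\{u,h_t\}}\alpha_{su},\qquad\beta_{tu}=\mathbf 1_{\{u=h_t\}}+\sum_{t<s<\min\{u,h_t\}}\beta_{su}.$$

**Step 2: the coefficients.** Since $W\ge3$, the sums contain $s=t+1$ whenever $t+1<u$. Both coefficients are therefore nonincreasing in $t$.

For $u<T$ and $n=u-t$, the sum $\gamma_n=\alpha_{tu}+\beta_{tu}$ obeys

$$\gamma_n=2\cdot\mathbf 1_{\{n\le W-2\}}+\mathbf 1_{\{n=W-1\}}+\sum_{l=1}^{\min\{n-1,W-2\}}\gamma_{n-l}.$$

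Thus $\gamma_n=2^n$ for $n\le W-2$ and $\gamma_{W-1}=2^{W-1}-1$, so $\gamma_n=\rho_W(n+2)$ for all $n$. Also $\alpha_{1u}\ge\alpha_{(u-1)u}=2$.

For $u=T$, we have $\alpha_{tT}=0$. With $n=T-t$, the coefficient $\beta_{tT}$ equals $2^{n-1}$ for $n\le W-1$ and $2^{W-1}-2$ for $n=W$. After that it follows the recurrence in (5). Hence $1\le\beta_{tT}\le\rho_W(n+1)$.

In all cases, $\alpha_{1u}+\beta_{1u}\le\rho_W(T)$.

**Step 3: all layers.** Integrate (8) over the levels $y\in[e_{t-1},e_t)$ filled at time $t$, and sum over $t<T$. For fixed $u$, the levels filled before $u$ with $\tau\ge u$ are each counted once and lie in $[0,e_{u-1})$. Those with $\tau=u<T$ lie in $[e_u,e_{u-1})$. Moreover, $\phi_Tx_T^+\le0$ by (3). Therefore

$$\mathbb E(P-R)\le\sum_{u=2}^T\mathbb E\big[(\alpha_{1u}-1)\phi_ux_u^-+\beta_{1u}m_ue_{u-1}\big].$$

For $u<T$, Lemma 2(i) bounds the bracket by $(\alpha_{1u}+\beta_{1u}-1)R_u$.

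For $u=T$, we have $G_T=j_{T-1}^T$. If $e_{T-1}>0$, then $\phi_T=m_T$, and the ESR is emptied whenever $m_T>0$. So $\phi_Tx_T^-=m_Te_{T-1}$ in all cases, and the bracket is at most $(\beta_{1T}-1)R_T$.

Since every $R_u\ge0$, we obtain $\mathbb E(P-R)\le(\rho_W(T)-1)\,\mathbb ER$. ∎

### D. Proof of Theorem 2(b)

**Demand.** Fix small $\epsilon,\delta>0$. Let $Z\in\{2,\dots,T\}$ be random, with $\pi_t:=\Pr(Z\ge t)=\epsilon^{t-2}$ for $2\le t\le T$, and put $\pi_1=1$. Set

$$L=\min\{Z+1,T-1\},\qquad d_t=\delta\,\mathbf 1_{\{2\le t\le Z\}}+\mathbf 1_{\{t=L\}}.$$

The operator observes only demand, so each window has at most $W$ scenarios.

**Resources.** Let $k_t=h_t$ if $h_t\ge T-1$, and $k_t=h_t-1$ otherwise. Define

$$a_T=1,\qquad a_t=(1-2\epsilon)\sum_{s=t+1}^{k_t}a_s,\qquad p_t=a_t/\pi_t .$$

Comparison with (5) shows that $a_t\to\rho_W(T-t+1)$ as $\epsilon\to0$. For small $\epsilon$, we thus have $p_2<\dots<p_T<M:=2p_T$.

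In interval 1, ample generation is offered at $p_1$. In interval $t\ge2$, the first $\delta$ units are offered at $p_t$, and ample further generation at $M$. The ESR is ideal, with capacity $1+\delta$.

**Dispatch.** Let $t\le T-2$ and $Z\ge t$. Consider a scenario with $\min\{Z,h_t\}=s$, where $t<s\le k_t$. By the choice of $k_t$, the advisory intervals contain $L$.

Without storage, this scenario buys at least $1+\delta$ units at prices of at least $p_s$. Of these, $\delta$ units are bought in interval $s$. One more unit is bought in interval $L$, at a price of at least $p_{s+1}$ if $Z\le T-2$ and at $M$ otherwise.

Advisory charging gains nothing, because spare generation cheaper than $M$ appears only after the last positive demand. Stored energy therefore displaces the most expensive purchases. Its marginal value in this scenario is at least $p_s$ at every SOC level.

This scenario class has conditional probability at least $(1-\epsilon)\pi_s/\pi_t$. Marginal values in the other scenarios are nonnegative by Lemma 1(a). Hence, at every level,

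$$-J_t'\ \ge\ \frac{1-\epsilon}{\pi_t}\sum_{s=t+1}^{k_t}a_s\ >\ p_t .$$

It follows that the ESR is filled in interval 1. It stays full through interval $L-1$, since discharging in interval $t$ would save only $p_t$ per unit. In particular, $C\ge p_1=a_1$.

**Receipts.** If $Z\le T-2$, then in interval $L$ the operator knows that no demand remains. The ESR holds $1+\delta$ and demand is 1, so additional demand is free and $\lambda_L\le0$.

If $Z\ge T-1$, then $L=T-1$ and demand is $1+\delta$. The ESR discharges 1 and keeps $\delta$, because $\epsilon p_T>p_{T-1}$. Additional demand can be served from the energy kept, so $\lambda_L\le\epsilon p_T=1/\pi_{T-1}$. This case has probability $\pi_{T-1}$.

Every other positive demand equals $\delta$ and is priced at no more than $M$. Thus

$$\mathbb ER\le1+\delta+TM\delta .$$

Choose $\epsilon$ so that $a_1\ge\rho_W(T)-\eta$. Since $M$ does not depend on $\delta$, we can then choose $\delta$ so that $\mathbb ER\le1+\eta$. ∎

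### E. Proof of Theorem 3

Fix $0<\epsilon<1/3$ and let $M=3/\epsilon$. Ample generation is offered at 1 in interval 1, at 2 in intervals 2 and 3, and at $M$ afterwards. An event $S$ of probability $\epsilon$ is revealed in interval 3. Demand is $d_3=1$ and $d_{W+1}=3\epsilon\mathbf 1_S$, and is zero in all other intervals.

ESR 1 has capacity 1 and is ideal, except that its discharging offer is $M$ outside interval 3. ESR 2 has capacity $3\epsilon$ and is ideal, except that its charging limit is $\epsilon$.

The first window contains only the demand $d_3$. The operator therefore stores exactly one unit in total, of which at most $\epsilon$ is in ESR 2. Hence $C\ge1$.

The second window includes interval $W+1$. ESR 1 does not discharge in interval 2, because generation is cheaper. Suppose that the SOC of ESR 2 rose by less than $\epsilon$ in that interval. It would then be below $3\epsilon$ after interval 3. On $S$, some energy would have to be supplied later at price $M$. Extra energy placed in ESR 2 in interval 2 would displace it, saving $\epsilon M=3$ per unit in expectation at a cost of 2. This contradicts optimality, so the total SOC after interval 2 is at least $1+\epsilon$.

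If $S$ does not occur, then in interval 3 this energy exceeds all remaining demand and can be discharged at no cost, so $\lambda_3\le0$. If $S$ occurs, then $\lambda_3\le2$ and $\lambda_{W+1}\le M$. Hence

$$\mathbb ER\le\epsilon\,(2+3\epsilon M)=11\epsilon.\qquad∎$$

### F. Proof of Theorem 4

**Upper bounds.** Let $U_t(e)=J_t(0)-J_t(e)$. By (3), $\phi_tx_t\le U_t(e_t)-U_t(e_{t-1})$. Since $U_1(e_0)=0$ and $U_T=0$,

$$P-R\le\sum_{t<T}\big[U_t(e_t)-U_{t+1}(e_t)\big].\tag{9}$$

We claim that, on each path and for $h=h_t$,

$$j_t^h(0)-j_t^h(e)\le B_{t+1}+j_{t+1}^h(0)-j_{t+1}^h(e).$$

Let $x$ be the optimal first SOC change from $e$. If $x\le0$, then $j_t^h(e)\ge j_{t+1}^h(e)$, while idling gives $j_t^h(0)\le B_{t+1}+j_{t+1}^h(0)$. If $x>0$, the same change is feasible from 0. The left side is then at most $j_{t+1}^h(x)-j_{t+1}^h(e+x)$, and the claim follows by convexity.

By Lemma 1, replacing $h$ by $h_{t+1}$ can only increase the right side of the claim. Hence $U_t(e_t)\le\mathbb E_t[B_{t+1}+U_{t+1}(e_t)]$, and (9) gives $\mathbb E(P-R)\le\mathbb EB$.

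Finally, (3) gives $C_t\le c_t(0)+\phi_tx_t\le B_t+\phi_tx_t$, so $\mathbb EC\le2\,\mathbb EB$.

**Tightness.** Let $W\ge4$, $n\ge2$ and $0<\epsilon<1/3$. For $k=0,\dots,n-1$, put

$$b_k=1+k(W-2),\qquad q_k=\big((1-\epsilon)/\epsilon\big)^k,$$

and let $T=b_{n-1}+1$. Take nested events $S_0\supset S_1\supset\cdots$ with $\Pr(S_k)=\epsilon^k$, where $S_k$ is revealed at time $b_k$. Demand is $\mathbf 1_{S_k}$ in interval $b_k+1$ and zero elsewhere.

One unit of generation is offered at $(2-3\epsilon)q_k$ in interval $b_k$, and one unit at $q_k$ in interval $b_k+1$. All other generation is ample and costs $2q_{n-1}$. The ESR is ideal, with capacity 1.

Suppose that $S_k$ occurs, $k\le n-2$, and the ESR is empty before interval $b_k$. The window at $b_k$ ends at $b_{k+1}+1$. Stored energy is worth $q_{k+1}$ in the scenario $S_{k+1}$ and $q_k$ otherwise. Its expected value is $2(1-\epsilon)q_k$, which exceeds the current offer. So the ESR is filled, and $\phi_{b_k}\ge(2-3\epsilon)q_k$.

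Since $W\ge4$, the window at $b_k+1$ contains only one later interval of possible demand. Holding the energy is worth $\epsilon q_{k+1}<q_k$. So the ESR is emptied, and $\phi_{b_k+1}\le q_k$. In every other interval, including $b_{n-1}$, charging costs more than it is worth.

Now $\Pr(S_k)q_k=(1-\epsilon)^k$. As $\epsilon\to0$, it follows that

$$\mathbb EB\to n,\qquad\mathbb EC\to2n-1,\qquad\liminf\mathbb E(P-R)\ge n-1 .$$

Letting $n$ grow completes the proof. ∎
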